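\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\lR}{\mathbb{R}}
\newcommand{\lE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ee}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pers}{\mathrm{pers}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{On the Weight of Short Bars in Detecting Mat\'ern Thinning\\ by the Persistence Weighted Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

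\begin{abstract}
A persistence diagram is usually vectorized with a weight that suppresses short bars.
Kusano found numerically that an unweighted kernel tells a Mat\'ern type II hard-core process from a Poisson process when the usual weights fail.
We study how much the weight can gain in this problem.
We consider type II thinnings of a Poisson process of fixed intensity in $[0,1]^d$, with a nonincreasing interaction profile of range $R\to0$, and their diagrams in dimension $1\le q\le d-1$.
We show that
(1) up to $O(R^{d+2})$, smooth statistics vanishing on the diagonal see the thinning as a translation along the diagonal by an explicit multiple of $R^{d+1}$, and
(2) the thinning also removes bars of length about $R^2$, whose limiting intensity determines the profile.
We then fix a Gaussian kernel and count the independent diagrams needed for a signal-to-noise ratio of one.
(3) For any two distinct profiles, the optimal order is $R^{-(2d+1)}$, the optimum being over nonnegative functions of the persistence that are nonincreasing beyond a fixed level below the largest possible persistence.
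In Kusano's problem the unweighted kernel needs order $R^{-(2d+2)}$.
For an explicit pair of thinnings, every fixed smooth nonnegative function of the persistence that vanishes at zero needs at least order $R^{-(2d+4)}$.
\end{abstract}

\section{Introduction}
In {\em topological data analysis}, a finite set $Z\subset\lR^d$ is studied through the union of the balls of radius $r$ around its points.
As $r$ grows, $q$-dimensional holes appear and are filled.
The {\em persistence diagram} $D$ records each hole as a birth-death pair $x=(x_1,x_2)$, also called a {\em bar}, whose {\em persistence} is $\pers(x):=x_2-x_1$.
The {\em persistence weighted kernel} ({\em PWK}) vector \cite{KFH18} of $D$ is the function
\[
V^{k,w}(D):=\sum_{x\in D}w(x)k(\cdot,x),
\]
where $k$ is a positive definite kernel and $w$ is a weight.
For weights vanishing on the diagonal, Kusano \cite{Ku18} obtained limit theorems, confidence bands and a stability theorem for the expectation of this vector.

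The last experiment of \cite{Ku18} points beyond that theory.
It compares a planar Poisson process with its {\em Mat\'ern type II thinning}, in which, of any two points within distance $R$, the one with the smaller random label is deleted.
Of seven kernels on diagrams in dimension $1$, only the PWK with the constant weight $w_0\equiv1$ separated the two processes.
This raises two questions.
Is it provably costly to suppress short bars?
And how far can one improve on $w_0$?

We study these questions as $R\to0$, for $d\ge2$, $1\le q\le d-1$, and a Poisson process of fixed intensity $\lambda$ in $[0,1]^d$.
We let two points at distance $\rho R$ compete with probability $\varphi(\rho)$, where the {\em profile} $\varphi$ is nonincreasing and vanishes for $\rho>1$.
The Poisson process is $\varphi=0$ and Mat\'ern's process is $\varphi=\one_{(0,1]}$.
Put $m_a(\varphi):=\int_0^1\varphi(\rho)\rho^a d\rho$, and let $\omega_j$ be the volume of the unit ball in $\lR^j$.

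\subsection*{Contributions}
(1) For smooth statistics vanishing on the diagonal, the thinning is equivalent, up to an error $O(R^{d+2})$, to adding one number
\begin{equation}\label{eq:eps}
\ee:=c_0\,m_d(\varphi)R^{d+1},\qquad c_0:=\lambda\omega_{d-1}/2,
\end{equation}
to every birth time and every death time (Theorem \ref{thm:shift}).
At the leading order, such statistics therefore see a single moment of $\varphi$.
They see nothing if they depend on the persistences alone.

(2) At the same order $R^{d+1}$, the thinning removes bars whose persistence is of order $R^2$.
We compute the limiting intensity of these bars (Theorem \ref{thm:layer}).
It separates any two profiles (Corollary \ref{cor:inject}).

(3) We bound the difference of expectations for all weights $w=g\circ\pers$ at once (Theorem \ref{thm:density}).
Let $n_R$ be the number of independent diagrams per group at which, at some evaluation point, the difference of the expected PWK vectors equals its standard error.
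For any two distinct profiles, the smallest $n_R$ has exact order $R^{-(2d+1)}$ (Theorem \ref{thm:optimal}).
Here $k$ is constant or Gaussian with a fixed bandwidth.
The function $g\ge0$ may depend on $R$, and is only required to be nonincreasing beyond a fixed level, which can be any number below the largest possible persistence.

Table \ref{table} compares this optimum with fixed weights.
Its last column gives a proved form of the counterexample suggested in \cite{Ku18}: every fixed smooth $g\ge0$ with $g(0)=0$ loses a factor of order at least $R^{-3}$ against a weight that keeps only the shortest bars.
Our lower bounds concern this signal-to-noise ratio, not arbitrary tests.

\begin{table}[htbp]
\centering
\caption{The exponent $e$ in $n_R\asymp R^{-e}$ (Theorems \ref{thm:optimal} and \ref{thm:fixed}). An entry with $\ge$ is a lower bound only. The first row includes the linear and arctangent weights of \cite{Ku18}.}
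\label{table}
\smallskip
\begin{tabular}{|l||c|c||c|}\hline
 & \multicolumn{2}{c||}{Poisson against Mat\'ern II} & Example \ref{ex:pair}\\ \cline{2-4}
weight $g(s)\ge0$ & $k$ Gaussian & $k\equiv1$ & either kernel\\ \hline\hline
fixed, $C^2$, $g(0)=0$, nontrivial & $2d+2$ & $\ge2d+4$ & $\ge2d+4$\\ \hline
$1$ & $2d+2$ & $2d+2$ & $\ge2d+2$\\ \hline
$s^{-\gamma}$, $0<\gamma<1/4$ & $2d+2-4\gamma$ & $2d+2-4\gamma$ & $2d+2-4\gamma$\\ \hline
best in the class of (3) & $2d+1$ & $2d+1$ & $2d+1$\\ \hline
\end{tabular}
\end{table}

\subsection*{Related work}
Divol and Polonik \cite{DP19} choose weights for stability and convergence, which leads to $\pers^\alpha$ with $\alpha\ge d$.
In our problem, efficiency favors negative exponents.
Han, Kim and Kim \cite{HKK26} obtain minimax rates for testing weighted persistence intensities over Sobolev balls.
Their theorems take the weight as given, smooth and nondecreasing in the persistence.
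We instead fix the point processes and optimize over the weight.
Biscio et al.\ \cite{BCHS20} prove central limit theorems for persistence-based tests of point processes and study power by simulation.
Bubenik et al.\ \cite{BHPW20} show that short bars carry information about curvature.
We know of no earlier upper or lower bound of sharp order for the efficiency of weights against Mat\'ern thinning, and of no earlier form of the expansions (1) and (2).
The stability theorem of \cite{Ku18}, with the obvious coupling, gives the bound $O(R^{d+1})$ for the weights that it covers.

The thinning is due to Mat\'ern \cite{Ma60}, and general profiles to Teichmann, Ballani and van den Boogaart \cite{TBB13}.
We borrow several techniques.
Cutting a path of filtrations where the order of simplices changes comes from \cite{CEM06,ST20}.
Tame geometry was applied to expected diagrams in \cite{CD18}.
We also use the Morse theory of \v{C}ech complexes \cite{BE17} and the link condition for contracting an edge \cite{ALS12}.

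\subsection*{Organization}
Section \ref{sec:prelim} fixes notation and reduces the thinning to the doubling of one point.
Sections \ref{sec:shift} and \ref{sec:layer} prove (1) and (2).
Section \ref{sec:uniform} gives the bound for all weights, and Section \ref{sec:two} applies these results to the two sample problem.

\section{Preliminaries}\label{sec:prelim}
We fix $d\ge2$, $1\le q\le d-1$, $\lambda>0$, a coefficient field, and $W:=[0,1]^d$.
We always take $0<R\le1$.
Positive constants $c,C$ may depend on the fixed data, but not on $R$ or on the number $N$ of points.
Factors $C^N$ are harmless, because a Poisson variable has all exponential moments.
For $\kappa:\lR^2\to\lR$ and $j=1,2$, $\norm{\kappa}_j$ is the $C^j$ norm on $[0,2j\sqrt d]^2$, and $\partial\kappa:=\partial_1\kappa+\partial_2\kappa$.

\subsection{Persistence Diagram}\label{subsec:pd}
For a nonempty finite set $S\subset\lR^d$, let $B_S$ be its smallest enclosing ball, with center $c_S$ and radius $r_S$.
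We recall its standard properties.
The center and radius are continuous semialgebraic functions of the points.
The radius is convex, and $1$-Lipschitz in each point.
If $T\subset S$ and $r_T=r_S$, then $B_T=B_S$, and some such $T$ has at most $d+1$ points.
The center is a convex combination $\sum_p\beta_pp$ of points $p\in S\cap\partial B_S$, so
\begin{equation}\label{eq:var}
\sum_p\beta_p|p-c|^2=r_S^2+|c-c_S|^2\qquad(c\in\lR^d).
\end{equation}
If $r_S>0$, then $\sum_p\beta_p(p-c_S)=0$ forces every $\beta_p\le1/2$.

We call $S$ {\em reduced} if each proper nonempty subset has a smaller radius.
Equivalently, $S$ is affinely independent, lies on $\partial B_S$, and has all $\beta_p>0$.
We call $S\subset Z$ {\em critical} in $Z$ if it is reduced and $Z\cap B_S=S$.
We call $Z$ {\em generic} if $Z\cap\partial B_S=S$ for every reduced $S\subset Z$.
Almost every $Z$ is generic, and so are all its subsets.

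For reduced $S$ with $|S|\ge2$, differentiating $|p-c_S|^2=r_S^2$ and summing with the weights $\beta_p$ gives $\nabla_pr_S=\beta_p(p-c_S)/r_S$.
Near a generic $Z$, each $r_\sigma$ equals $r_S$ for a reduced $S\subset\sigma$.
Hence
\begin{equation}\label{eq:grad}
\sum_{p\in Z}|\nabla_pr_\sigma|=1\qquad(\sigma\subset Z,\ |\sigma|\ge2).
\end{equation}

Let $D_Z$ be the diagram in dimension $q$ of the union of balls around $Z$, without diagonal points, and put $D_Z(f):=\sum_{x\in D_Z}f(x)$.
By the nerve theorem, $D_Z$ is the diagram of the full simplex on $Z$ filtered by $\sigma\mapsto r_\sigma$.
In particular $|D_Z|\le2^{|Z|}$.
We use three known facts.
\begin{description}
\item[Stability \cite{CEH07}.] The bottleneck distance between $D_Z$ and $D_{Z'}$ is at most the Hausdorff distance between $Z$ and $Z'$.
\item[Pairing \cite{CEM06}.] Order the simplices by radius, breaking ties by dimension and then lexicographically.
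This order determines {\em persistence pairs} $(\sigma,\tau)$ with $|\sigma|=q+1$ and $|\tau|=q+2$, and $D_Z$ consists of the points $(r_\sigma,r_\tau)$ with $r_\sigma<r_\tau$.
Whether $(\sigma,\tau)$ is a pair depends only on the boundary matrix restricted to the simplices from $\sigma$ to $\tau$.
\item[Critical sets \cite{BE17}.] For generic $Z$, the birth times in $D_Z$ are radii of distinct critical sets with $q+1$ points, and the death times are radii of distinct critical sets with $q+2$ points.
\end{description}

\subsection{Mat\'ern Thinning}
A {\em profile} is a nonincreasing function $\varphi:(0,\infty)\to[0,1]$ vanishing on $(1,\infty)$.
Profiles that agree almost everywhere are identified.
Let $X$ be a Poisson process of intensity $\lambda$ in $W$, with i.i.d.\ uniform labels, and put $N:=|X|$.
Each pair $\{p,p'\}\subset X$ competes, independently, with probability $\varphi(|p-p'|/R)$.
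The thinned set $Y$ consists of the points that have no competitor with a larger label.
We write $\lE_\varphi F:=\lE F(Y)$ and $\lE_\varphi D(f):=\lE D_Y(f)$, so $\lE_0$ refers to the Poisson process.

Let $P$ be the number of pairs in $X$ at distance at most $R$.
A union bound gives
\begin{equation}\label{eq:close}
\Pr(P\ge j\mid N)\le C^NR^{jd}\qquad(j=1,2).
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $F$ be a measurable function of finite sets with $|F(Z)|\le C^{|Z|+1}$, and put $F^*(X):=\max_{Z\subset X}|F(Z)|$.
Then
\begin{equation}\label{eq:reduce}
\lE_0F-\lE_\varphi F=\frac{\lambda R^d}2\,\lE\sum_{p\in X}\int_{\lR^d}\varphi(|v|)\,\one_{\{p+Rv\in W\}}\bigl[F(X\cup\{p+Rv\})-F(X)\bigr]dv+\mathrm{err},
\end{equation}
where $|\mathrm{err}|\le\lE[(N^2+2)F^*(X)\one_{\{P\ge2\}}]\le CR^{2d}$.
\end{lemma}

\begin{proof}
If $P\le1$, then $\lE[F(X)-F(Y)\mid X]$ equals
\[
\frac12\sum_{p\ne p'}\varphi(|p-p'|/R)\bigl[F(X)-F(X\setminus\{p'\})\bigr],
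\]
where the sum is over ordered pairs.
In general the two quantities differ by at most $(N^2+2)F^*(X)$.
Now apply the Mecke formula $\lE\sum_{p'\in X}h(p',X\setminus\{p'\})=\lambda\int_W\lE h(p',X)dp'$ \cite{LP17}.
\end{proof}

Note that $R^{2d}\le R^{d+2}$.
We will also use the following identity, which holds for unit vectors $n$ by polar coordinates:
\begin{equation}\label{eq:half}
\int_{\lR^d}\varphi(|v|)\,\one_{\{v\cdot n<0\}}\,v\,dv=-\omega_{d-1}m_d(\varphi)\,n.
\end{equation}

\section{Translation along the diagonal}\label{sec:shift}

\subsection{Doubling a point}
Fix $N$, an index $i$, and a vector $v$ with $0<|v|\le1$.
For $X=(p_1,\ldots,p_N)\in W^N$, put
\[
p:=p_i,\qquad u:=Rv,\qquad p':=p+u,\qquad X^+:=X\cup\{p'\}.
\]
Let $X(t)$ be $X$ with $p_i$ replaced by $p_i+tv$.
We call $t\mapsto X(t)$ a {\em line}, and write $J:=\{t\mid X(t)\in W^N\}$.
We identify simplices with sets of indices and write $r_\sigma(t)$ and $c_\sigma(t)$.
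An integral over $W^N$ will be computed by integrating first along the lines, with the length element $|v|dt$.

Consider the functions of $t$
\begin{equation}\label{eq:signs}
r_\tau(t)-r_\sigma(t),\qquad v\cdot(p_i+tv-c_\sigma(t))\qquad(|\sigma|,|\tau|\le d+1).
\end{equation}
The number of connected components is uniformly bounded in a semialgebraic family of subsets of $\lR$ \cite[Chapter 3]{vdD98}.
Hence each line has at most $C^N$ {\em break points}, away from which the signs of all functions \eqref{eq:signs}, taken in $\{-,0,+\}$, are locally constant.
We call $X$ {\em good} if there is no break point in $[-R,R]$.
The other configurations have volume at most $C^NR$.
For good $X$ the signs are constant on $[-R,R]$ for simplices of all sizes, since each simplex then shares its ball with one fixed face having at most $d+1$ vertices.

\begin{lemma}\label{lem:good}
Let $X$ be good and put $\tilde r_\sigma:=\min\{r_\sigma(0),r_\sigma(R)\}$.
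For each nonempty $Q\subset X\setminus\{p\}$,
\begin{equation}\label{eq:link}
r_{Q\cup\{p,p'\}}=\max\{r_{Q\cup\{p\}},r_{Q\cup\{p'\}}\}.
\end{equation}
Moreover, $D_{X^+}$ is obtained from $D_X$ by moving each point $(r_\sigma,r_\tau)$ to $(\tilde r_\sigma,\tilde r_\tau)$.
\end{lemma}

\begin{proof}
For $j\ne i$, the increasing function $v\cdot(p+tv-p_j)$ has constant sign on $[-R,R]$, so $|p-p_j|>|u|$.

Let $(c,r)$ and $(c',r')$ be the centers and radii for $Q\cup\{p\}$ and $Q\cup\{p'\}$.
If \eqref{eq:link} fails, then $|p-c'|>r'$ and $|p'-c|>r$.
Thus
\[
e:=|p-c'|^2-|p'-c'|^2\ge|p-c'|^2-r'^2>0,\qquad e':=|p'-c|^2-|p-c|^2\ge|p'-c|^2-r^2>0.
\]
Equation \eqref{eq:var} and the bound $1/2$ on the weights give
\[
r^2+|c-c'|^2\le r'^2+e/2,\qquad r'^2+|c-c'|^2\le r^2+e'/2.
\]
Hence $4|c-c'|^2\le e+e'=2u\cdot(c'-c)$.
It follows that $|c-c'|\le|u|/2$ and $e+e'\le|u|^2$, so both $e$ and $e'$ are less than $|u|^2$.
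Since $e'=|u|^2+2u\cdot(p-c)$ and $e=|u|^2-2u\cdot(p'-c')$, we obtain $u\cdot(p-c)<0<u\cdot(p'-c')$.
This contradicts goodness and proves \eqref{eq:link}.

Let $K_r$ be the \v{C}ech complex of $X^+$ at radius $r$, and let $\tilde K_r:=\{\sigma\subset X\mid\tilde r_\sigma\le r\}$.
Sending $p'$ to $p$ gives simplicial maps $K_r\to\tilde K_r$ commuting with the inclusions.
If $r<|u|/2$, then $p$ is isolated in $K_r$ and the rest of $K_r$ is mapped isomorphically.
Suppose $r\ge|u|/2$.
The preimage of a closed simplex not containing $p$ is that simplex.
By \eqref{eq:link}, the preimage of a closed simplex $Q\cup\{p\}$ is a cone, with apex $p$ if $Q\cup\{p\}\in K_r$ and with apex $p'$ otherwise.
A simplicial map whose preimages of closed simplices are contractible is a homotopy equivalence \cite[Proposition 1.6]{Qu78}.
As $q\ge1$, $D_{X^+}$ is therefore the diagram of $\tilde r$.
Finally, $\tilde r_\tau-\tilde r_\sigma$ has the same sign as $r_\tau-r_\sigma$ for all $\sigma,\tau$, so the persistence pairs agree.
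\end{proof}

\begin{lemma}\label{lem:threshold}
Let $\kappa\in C^1(\lR^2)$ and $s\ge0$, let $I$ be $(0,s]$ or $(s,\infty)$, and put $F(Z):=D_Z(\kappa\one_{\{\pers\in I\}})$.
On every line, and uniformly in $s$,
\[
\int_J|F(X(t)^+)-F(X(t))|\,|v|\,dt\le C^N\norm{\kappa}_1R.
\]
Consequently $|\lE_0F-\lE_\varphi F|\le C\norm{\kappa}_1R^{d+1}$.
\end{lemma}

\begin{proof}
Add the functions $r_\tau(t)-r_\sigma(t)-s$ to the list \eqref{eq:signs}.
There are still at most $C^N$ break points.
The parameters within $R$ of them contribute at most $C^N\norm{\kappa}_1R$.
For any other $t$, Lemma \ref{lem:good} applies, and each endpoint moves by at most $R$.
The number $\tilde r_\tau-\tilde r_\sigma$ lies between the values of $r_\tau-r_\sigma$ at $t$ and $t+R$, so no persistence enters or leaves $I$.
This proves the first claim.
The second follows from Lemma \ref{lem:reduce}.
\end{proof}

\subsection{Expansion for smooth statistics}
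Let $D+\ee$ denote the translate of a diagram $D$ by $(\ee,\ee)$.

\begin{theorem}\label{thm:shift}
Let $\cH$ be a Hilbert space and let $f:\lR^2\to\cH$ be a $C^2$ map vanishing on the diagonal.
Let $\Phi:\cH\to\lR$ be a $C^2$ function whose first and second derivatives have norm at most $1$.
Then, with $\ee$ as in \eqref{eq:eps},
\[
\bigl|\lE_\varphi\Phi(D(f))-\lE_0\Phi((D+\ee)(f))\bigr|\le CR^{d+2},
\]
where $C$ does not depend on $\Phi$ or on the profile $\varphi$.
\end{theorem}

\begin{proof}
We may assume $\Phi(0)=0$.
Put $F(Z):=\Phi(D_Z(f))$.
Regard $F(X)$ as a function of the endpoints of the bars of $X$.
Let $a_\sigma=a_\sigma(X)$ be its partial derivative in the endpoint $r_\sigma$, and let $a_\sigma=0$ if $\sigma$ gives no endpoint.
Then $|a_\sigma|\le C$.

By convexity,
\[
0\le e_\sigma:=r_\sigma(R)-r_\sigma(0)-R\dot r_\sigma(0)\le R(\dot r_\sigma(R)-\dot r_\sigma(0)),
\]
where the dot is the right derivative.
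Since $\dot r_\sigma$ is monotone with values in $[-1,1]$, we have $\int_\lR(\dot r_\sigma(t+R)-\dot r_\sigma(t))dt\le2R$.
Thus $\int_{W^N}e_\sigma\le CR^2$.

For good generic $X$, Lemma \ref{lem:good} and Taylor's formula give
\[
\Bigl|F(X^+)-F(X)-R\sum_\sigma a_\sigma\min\{0,v\cdot\nabla_ir_\sigma\}\Bigr|\le C^NR^2+C\sum_\sigma e_\sigma.
\]
For every $X$, stability and the vanishing of $f$ on the diagonal give $|F(X^+)-F(X)|\le C^NR$.
The configurations that are not good, or have $p'\notin W$, have volume at most $C^NR$.
Therefore
\[
\int_{W^N}\one_{\{p'\in W\}}[F(X^+)-F(X)]=R\int_{W^N}\sum_\sigma a_\sigma\min\{0,v\cdot\nabla_ir_\sigma\}+O(C^NR^2).
\]
By \eqref{eq:half} and \eqref{eq:grad}, every simplex with at least two vertices satisfies
\begin{equation}\label{eq:same}
\sum_{i=1}^N\int\varphi(|v|)\min\{0,v\cdot\nabla_ir_\sigma\}\,dv=-\omega_{d-1}m_d(\varphi).
\end{equation}
Lemma \ref{lem:reduce} now gives $\lE_\varphi F=\lE_0F+\ee\,\lE\sum_\sigma a_\sigma+O(R^{d+2})$.
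Taylor's formula gives the same expansion for $\lE_0\Phi((D+\ee)(f))$, with error $O(\ee^2)$.
\end{proof}

For a Gaussian kernel $k$ and a $C^2$ weight $w$ vanishing on the diagonal, we may take $f(x)=w(x)k(\cdot,x)$, with values in the reproducing kernel Hilbert space $\cH_k$.
Linear functions $\Phi$ then control the expected PWK vector in norm.
The theorem also covers the persistence scale-space kernel \cite{RHBK15}.

\begin{example}\label{ex:pair}
Let $\varphi=\one_{(0,2^{-1/(d+1)}]}$ and $\psi=\frac12\one_{(0,1]}$.
The first process has a hard core and the second has none, but $m_d(\varphi)=m_d(\psi)$.
For $k$ and $w$ as above, their expected PWK vectors are therefore at distance $O(R^{d+2})$.
The same bound holds for the maximum mean discrepancy used in \cite{Ku18}, which comes from a second Gaussian kernel on $\cH_k$, when its bandwidth is fixed.
Indeed, the functions in the unit ball associated with that kernel have uniformly bounded first and second derivatives.
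\end{example}

\section{Limit theorem near the diagonal}\label{sec:layer}
Let $S$ be reduced with $|S|=q+1$.
Write $y^\perp$ for the component of a vector $y$ orthogonal to the affine hull $\aff S$.
For $p\in S$, let $\Theta_p$ be the unit sphere of the hyperplane orthogonal to $p-c_S$.
It carries its surface measure, which is the counting measure if $d=2$.
Define a measure $\nu$ on $(0,\infty)^2$ by
\[
\int h\,d\nu:=\lE\sum_S\sum_{p\in S}\int_{\Theta_p}\frac{|\theta^\perp|^2}{\omega_{d-1}r_S}\int_0^{\beta_p}h\Bigl(r_S,\ \frac{|\theta^\perp|^2}{2r_S}\min\{\beta,\beta_p-\beta\}^2\Bigr)d\beta\,d\theta,
\]
where $S$ runs over the critical sets of the Poisson process with $q+1$ points.
Since $\int_{\Theta_p}|\theta^\perp|^2d\theta=(d-q)\omega_{d-1}$, the first marginal of $\nu$ is $(d-q)\,\lE\sum_Sr_S^{-1}\delta_{r_S}$.
Thus $\nu$ is nonzero.
It is finite because $|y|^{-1}$ is locally integrable in $\lR^d$.

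\begin{theorem}\label{thm:layer}
Let $\kappa\in C^1(\lR^2)$ and $b\ge0$, and put $F_R(Z):=D_Z(\kappa\one_{\{\pers>bR^2\}})$.
For every profile $\varphi$,
\[
\lim_{R\to0}\frac{\lE_\varphi F_R-\lE_0F_R}{R^{d+1}}
=c_0\int_0^1\varphi(\rho)\rho^d\Bigl[\lE_0D(\partial\kappa)-\int\kappa(r,r)\one_{\{\rho^2\ell>b\}}\,d\nu(r,\ell)\Bigr]d\rho.
\]
\end{theorem}

For $b=0$, this describes the unweighted kernel:
\begin{equation}\label{eq:unweighted}
\lE_\varphi D(\kappa)-\lE_0D(\kappa)=\ee\,\lE\Bigl[D_X(\partial\kappa)-(d-q)\sum_S\frac{\kappa(r_S,r_S)}{r_S}\Bigr]+o(R^{d+1}).
\end{equation}
The second term is the signal discarded by a weight that vanishes on the diagonal.

We keep the notation of Section \ref{sec:shift}.
For $S\ni p$, put $S':=(S\setminus\{p\})\cup\{p'\}$ and $S^+:=S\cup\{p'\}$.
Define
\[
G_R:=\sum_{S\ni p}\kappa(r_S,r_S)\,\one\{S^+\mbox{ is reduced},\ r_{S^+}-\max\{r_S,r_{S'}\}>bR^2\},
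\]
where $S$ runs over the critical sets of $X$ with $q+1$ points, and
\[
H_R:=R^{-1}\one_{\{p'\in W\}}\bigl[F_R(X^+)-F_R(X)-G_R\bigr].
\]
The term $G_R$ accounts for bars created by the two copies together.
We treat it first.

\subsection{Bars created by a close pair}
\begin{lemma}\label{lem:G}
As $R\to0$,
\[
\frac1R\,\lE\sum_i\int\varphi(|v|)\one_{\{p'\in W\}}G_R\,dv\to\omega_{d-1}\int_0^1\varphi(\rho)\rho^d\int\kappa(r,r)\one_{\{\rho^2\ell>b\}}\,d\nu(r,\ell)\,d\rho.
\]
\end{lemma}

\begin{proof}
Fix $X$ and $S\ni p$.
Write $v=y+R\zeta n$, where $n=(p-c_S)/r_S$ and $y\perp n$, so that $v^\perp=y^\perp$.
The set $S^+$ can be reduced only if $y^\perp\ne0$.
In that case its circumcenter is $c_S+\beta u^\perp$, where $\beta$ is the barycentric coordinate of $p'$.
Equidistance from $p$ and $p'$ reads
\begin{equation}\label{eq:beta}
2\beta|y^\perp|^2=2r_S\zeta+|v|^2.
\end{equation}
If $S^+$ is reduced, then $0<\beta\le1/2$, so $|\zeta|\le1/(2r_S)$.
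Since $dv=R\,dy\,d\zeta$ and $\lE\sum_Sr_S^{-1}<\infty$, we may take the limit for fixed $(X,y,\zeta)$.

The barycentric coordinates of $p'$ and $p$ tend to $\beta:=(2r_S\zeta+|y|^2)/(2|y^\perp|^2)$ and $\beta_p-\beta$.
The other coordinates tend to their positive values in $S$.
So, apart from a null set, $S^+$ is reduced for small $R$ exactly when $0<\beta<\beta_p$.
Pythagoras' theorem, applied to $S$ and to $S'$, then gives
\[
\frac{r_{S^+}^2-r_S^2}{R^2}\to\beta^2|y^\perp|^2,\qquad\frac{r_{S^+}^2-r_{S'}^2}{R^2}\to(\beta_p-\beta)^2|y^\perp|^2.
\]
Also $\varphi(|v|)\to\varphi(|y|)$ for almost every $y$, by monotonicity.
The substitutions $d\zeta=|y^\perp|^2r_S^{-1}d\beta$ and $y=\rho\theta$ finish the proof.
\end{proof}

\subsection{The remaining bars}
Moving one point can also create or destroy a bar, with probability of order $R$.
We now identify these events and show that they cancel on average.

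For an index set $S$ with $2\le|S|\le q+1$ and an index $j\notin S$, put $\chi_{S,j}:=|p_j-c_S|-r_S$.
The {\em wall} $\Gamma_{S,j}$ consists of the $X$ in the interior of $W^N$ for which $S$ is reduced, $\chi_{S,j}=0$, and all other points lie outside $B_S$.
As $|\nabla_j\chi_{S,j}|=1$, this is a smooth hypersurface.
It is bounded and semialgebraic, so it has finite area.
For a bar $x=(r_\sigma,r_\tau)$ of $X$, put $a_\sigma:=\partial_1\kappa(x)$ and $a_\tau:=\partial_2\kappa(x)$.
All other coefficients $a_\sigma$ are zero.

\begin{lemma}\label{lem:H}
For almost every $v$ and almost every line,
\[
\lim_{R\to0}\int_JH_R\,dt=\int_J\sum_\sigma a_\sigma\min\{0,v\cdot\nabla_ir_\sigma\}\,dt+\sum\kappa(r_S,r_S)\,\one_{\{v\cdot(p_i-c_S)<0\}}\sgn(v\cdot\nabla_i\chi_{S,j}).
\]
The last sum is over the crossings of the line with the walls $\Gamma_{S,j}$ having $|S|=q+1$.
\end{lemma}

\begin{proof}
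{\em Step 1: choice of the line.}
Consider the configurations that have two equal points, or have a reduced set $S$ with $2\le|S|\le q+1$ and one of the following:
two further points on $\partial B_S$;
one further point on $\partial B_S\cap\aff S$;
one further point on $\partial B_S$ and some point on $\partial W$.
Since $q+1\le d$, they form a semialgebraic set of codimension at least two.
Almost every line misses it.

By Sard's theorem, almost every line meets the walls transversally.
In particular, it meets $\Gamma_{S,j}$ only if $i\in S\cup\{j\}$.
For such a wall and almost every $v$, the subset where $v\cdot(p_i-c_S)=0$ has zero area, by Fubini's theorem.
Almost every line misses this subset too.
Fix a line with all these properties.
Its wall crossings are break points, since $r_{S\cup\{j\}}-r_S$ is zero on one side and positive on the other.

Fix a small $\eta>0$, and consider the $t\in J$ at distance at least $\eta$ from the break points.
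There all persistences are bounded below.
For small $R$, $X(t)$ is good, and $G_R=0$ by \eqref{eq:link}.
By Lemma \ref{lem:good}, $H_R$ converges boundedly and almost everywhere to $\sum_\sigma a_\sigma\min\{0,v\cdot\nabla_ir_\sigma\}$ on this set.

{\em Step 2: localization at a break point.}
Let $t_0$ be a break point, $X^0:=X(t_0)$, $|t-t_0|\le\eta$ and $R\le\eta$.
Let $Z$ be $X(t)$ or $X(t)^+$.
A simplex $\sigma\subset Z$ has an image $\sigma^0\subset X^0$, in which $p$ and $p'$ both become the $i$-th point, and $|r_\sigma-r_{\sigma^0}|\le2\eta$.
Take $\eta$ so small that distinct radii of $X^0$ differ by more than $10\eta$.
Call a bar of $Z$ {\em short} if both its ends are within $2\eta$ of the same radius of $X^0$, and {\em long} otherwise.

Short bars have persistence at most $4\eta$, and long bars have persistence greater than $6\eta$.
So stability matches the long bars of $X(t)$ with those of $X(t)^+$, moving endpoints by at most $R$.
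For small $R$ they contribute $O(1)$ to $H_R$.
Here and below, $O(1)$ is uniform in $\eta$ and $R$.

The simplices whose images have a given radius $r^0$ are consecutive in the filtration order.
By the pairing property, the short bars near $r^0$ are the finite bars of the subquotient chain complex spanned by these simplices.
A face with the same radius has the same ball.
Hence this filtered complex is the direct sum, over balls $B$ of radius $r^0$, of the complexes
\[
\cC_B:=\operatorname{span}\{\sigma\subset Z\mid B_{\sigma^0}=B\}.
\]

{\em Step 3: the finite bars of $\cC_B$ in dimension $q$.}
By continuity, the balls $B_\sigma$ of the generators of $\cC_B$ are as close to $B$ as we wish when $\eta$ is small.
We also use the following observation.
Suppose that the generators of a subquotient are partitioned into pairs $\{\sigma,\sigma\cup\{z\}\}$ of equal radius, for one fixed vertex $z$.
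Then it is acyclic at every filtration level, because joining with $z$ is a contracting homotopy.

(a) Suppose that $B$ has radius zero, or that all subsets of $X^0$ with ball $B$ have more than $q+1$ points.
Then $\cC_B$ has no bar in dimension $q$.

(b) Suppose that $B$ contains a point of $X^0$ in its interior.
Adding or removing the corresponding vertex of $Z$ changes no ball.
By the observation, $\cC_B$ has no bar.

In the remaining cases, $B=B_S$ for a reduced $S\subset X^0$ with $2\le|S|\le q+1$.
By Step 1, there are two possibilities.

(c) Suppose that $X^0\cap B=S$.
Then $S$ is critical in $X(t)$.
There is a single generator, unless $Z=X(t)^+$ and $i\in S$.
In that case the generators are $S,S',S^+$, and the only finite bar is $[\max\{r_S,r_{S'}\},r_{S^+})$, in dimension $|S|-1$.
It is nonempty exactly when $S^+$ is reduced, because the other facets of $S^+$ have smaller radius by continuity.
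If $|S|=q+1$, its contribution to $F_R$ differs by $O(R)$ from the term of $S$ in $G_R$.
The net contribution to $H_R$ is $O(1)$.

(d) Suppose that $X^0\cap B=U:=S\cup\{j\}$.
Then $U$ is affinely independent, $X^0\in\Gamma_{S,j}$, and $i\in U$.
For $Z=X(t)$ the generators are $S$ and $U$.
The only bar is $[r_S,r_U)$, in dimension $|S|-1$, and it is nonempty exactly when $\chi_{S,j}>0$.

Now let $Z=X(t)^+$.
Since $v\cdot(p_i-c_S)\ne0$ at $X^0$, one of $p,p'$ is strictly closer than the other to every point near $c_S$.
The closer one is $p'$ exactly when $v\cdot(p_i-c_S)<0$.
If a generator contains the farther copy, then the closer copy lies in the interior of its ball.
By the observation, these generators span a quotient that is acyclic at every level.
So we may discard the farther copy.

Thus only the case $|S|=q+1$, $v\cdot(p_i-c_S)<0$ contributes to $H_R$, and its contribution is
\[
R^{-1}[h_R(t+R)-h_R(t)],\qquad h_R(t):=\kappa(r_S(t),r_U(t))\,\one_{\{r_U(t)-r_S(t)>bR^2\}}.
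\]
Its integral over $|t-t_0|\le\eta$ telescopes, and tends to $h_0(t_0+\eta)-h_0(t_0-\eta)$ as $R\to0$.
This in turn tends to $\kappa(r_S,r_S)\sgn(v\cdot\nabla_i\chi_{S,j})$ as $\eta\to0$.

Finally, every nonzero term of $G_R$ has been counted in (c).
Indeed, for its set $S$, the ball $B_{S^0}$ is not of type (a) because $|S|=q+1$, nor of type (b) because $S$ is critical.
It is not of type (d) because $p$ and $p'$ are equidistant from $c_{S^+}$.
Letting first $R\to0$ and then $\eta\to0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:layer}]
Since $G_R$ vanishes on good configurations, Lemma \ref{lem:threshold} gives $\int_J|H_R||v|dt\le C^N$ on every line.
We may therefore integrate Lemma \ref{lem:H} over the lines and over $v$, and then sum over $i$ and $N$.
By \eqref{eq:same}, its first term yields $-\omega_{d-1}m_d(\varphi)\lE_0D(\partial\kappa)$.

By the area formula, the wall $\Gamma_{S,j}$ yields the surface integral
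\[
\int_{\Gamma_{S,j}}\frac{\kappa(r_S,r_S)}{|\nabla\chi_{S,j}|}\sum_{i\in S\cup\{j\}}\int\varphi(|v|)\one_{\{v\cdot(p_i-c_S)<0\}}\,v\cdot\nabla_i\chi_{S,j}\,dv.
\]
All the points $p_i$ in this sum are at distance $r_S$ from $c_S$.
By \eqref{eq:half}, the sum is a multiple of $\sum_i(p_i-c_S)\cdot\nabla_i\chi_{S,j}$.
The function $\chi_{S,j}$ is translation invariant and homogeneous of degree one.
So this expression equals $\chi_{S,j}$, which is zero on the wall.
Lemmas \ref{lem:reduce} and \ref{lem:G} now give the theorem.
\end{proof}

\begin{corollary}\label{cor:inject}
Let $\kappa\in C^1(\lR^2)$ be positive, and let $\nu_\kappa$ be the second marginal of $\kappa(r,r)d\nu(r,\ell)$.
For $b>0$,
\[
\lim_{R\to0}\frac{(\lE_0-\lE_\varphi)D(\kappa\one_{\{\pers\le bR^2\}})}{R^{d+1}}=L_\varphi(b):=c_0\int_0^1\varphi(\rho)\rho^d\,\nu_\kappa((0,b/\rho^2])\,d\rho.
\]
If $L_\varphi=L_\psi$, then $\varphi=\psi$.
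\end{corollary}

\begin{proof}
The limit follows by applying Theorem \ref{thm:layer} at $b$ and at $0$.
The function $L_\varphi$ is the distribution function of a multiplicative convolution, so
\[
\int b^{\mathrm{i}\xi}dL_\varphi(b)=c_0\int\ell^{\mathrm{i}\xi}d\nu_\kappa(\ell)\int_0^1\varphi(\rho)\rho^{d+2\mathrm{i}\xi}d\rho\qquad(\xi\in\lR).
\]
The first integral on the right is nonzero near $\xi=0$, and the second is analytic in $\xi$.
Hence $L_\varphi$ determines the second integral for all $\xi$.
By uniqueness of Fourier transforms in the variable $\log\rho$, it determines $\varphi$.
\end{proof}

\section{Uniform bound over weight functions}\label{sec:uniform}
To treat weights that depend on $R$, we need an estimate at every scale of persistence.
Let $M_s$ be the number of pairs $(S,T)$ of reduced subsets of $X$ with $|S|=q+1$, $|T|=q+2$ and $0<r_T-r_S\le s$.
By Section \ref{subsec:pd}, every subset of a generic $X$ has at most $M_{s'}-M_s$ bars with persistence in $(s,s']$.

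\begin{lemma}\label{lem:short}
For $s>0$, we have $\lE[M_s\mid N]\le C^N\sqrt s$ and $\lE[M_s\one_{\{P\ge1\}}\mid N]\le C^NR^d\sqrt s$.
\end{lemma}

\begin{proof}
We may assume $s\le1$.
We first show that, for a nonempty finite $Q\subset W$ and an interval $I$ of length $s$,
\begin{equation}\label{eq:shell}
\mathrm{vol}\{z\in W\mid r_{Q\cup\{z\}}>r_Q,\ r_{Q\cup\{z\}}\in I\}\le C\sqrt s.
\end{equation}
It suffices to treat intervals $(r,r+2s]$ with $r_Q\le r\le\sqrt d$.
The set $K:=\{z\mid r_{Q\cup\{z\}}\le r\}$ is convex and has bounded diameter.
Put $\Lambda(c):=\max_{y\in Q}|y-c|^2$.
Let $r_{Q\cup\{z\}}\le r+2s$ and $c:=c_{Q\cup\{z\}}$.

If $\Lambda(c)\le r^2$, put $c':=c$.
Otherwise choose $c'$ on the segment from $c_Q$ to $c$ with $\Lambda(c')=r^2$.
Since $\Lambda$ is nondecreasing along this segment and $\Lambda-|\cdot|^2$ is convex, $|c-c'|^2\le\Lambda(c)-\Lambda(c')\le Cs$.
In both cases $K$ contains the ball of radius $r$ about $c'$.
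So $z$ is within $C\sqrt s$ of $K$, and Steiner's formula gives \eqref{eq:shell}.

Now fix the index sets $S$ and $T$.
Applying \eqref{eq:shell} to a point of $T\setminus S$, with all other points fixed, proves the first bound.
For the second, fix also the indices of a pair $p,p'$ with $|p-p'|\le R$.
If one of them is outside $S\cup T$, integrate over it first and then use the preceding argument.
If $S\triangle T$ has a point other than $p,p'$, apply \eqref{eq:shell} to that point first.
In both cases the probability is at most $CR^d\sqrt s$.

Since $|S\triangle T|$ is odd, the only remaining case, up to exchanging $p$ and $p'$, is $p\in S$ and $T=S\cup\{p'\}$.
By \eqref{eq:var}, $|c_T-c_S|^2\le r_T^2-r_S^2\le Cs$.
As $p$ and $p'$ are equidistant from $c_T$,
\[
\bigl||p'-c_S|^2-r_S^2\bigr|=2|(p'-p)\cdot(c_T-c_S)|\le CR\sqrt s.
\]
Thus $p'$ lies within $R$ of $p$ and within $CR\sqrt s/r_S$ of $\partial B_S$.
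A sphere meets a ball of radius $R$ in area at most $CR^{d-1}$, so this region has volume at most $CR^d\sqrt s/r_S$.
Finally, $r_S^{-1}$ is integrable.
\end{proof}

\begin{theorem}\label{thm:density}
Let $\kappa\in C^2(\lR^2)$, and define $\mu_\varphi(I):=\lE_\varphi D(\kappa\one_{\{\pers\in I\}})$ for Borel sets $I\subset(0,\infty)$.
For every profile $\varphi$, the signed measure $\mu_0-\mu_\varphi$ has a density whose absolute value at $s$ is at most
\[
C\norm{\kappa}_2\,R^d\,\frac{\min\{\sqrt s,R\}}s.
\]
\end{theorem}

\begin{proof}
Assume $\norm{\kappa}_2\le1$.
It suffices to show, for $1<a<2$, that
\begin{equation}\label{eq:goal}
|(\mu_0-\mu_\varphi)((s,as])|\le C(a-1)R^d\min\{\sqrt s,R\}.
\end{equation}
The set $\{P\ge j\}\subset W^N$ is mapped into itself by $X\mapsto X/a$, and $M_{as}(X)=M_s(X/a)$.
A change of variables gives
\begin{equation}\label{eq:scale}
\lE[(M_{as}-M_s)\one_{\{P\ge j\}}\mid N]\le(a^{dN}-1)\,\lE[M_s\one_{\{P\ge j\}}\mid N],
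\end{equation}
and $a^{dN}-1\le C^N(a-1)$.
Since $Y=X$ when $P=0$, the case $j=1$ and Lemma \ref{lem:short} give \eqref{eq:goal} with $\sqrt s$ in place of the minimum.

For the bound with $R$, apply Lemma \ref{lem:reduce} to $F(Z)=D_Z(\kappa\one_{\{s<\pers\le as\}})$.
By \eqref{eq:scale} with $j=2$ and \eqref{eq:close}, the error is at most $C(a-1)R^{2d}$.
The main term is linear in $\varphi$.
A profile is a mixture, of total mass at most one, of the profiles $\one_{(0,\rho]}$ with $\rho\le1$.
Replacing $R$ by $\rho R$, we may thus assume $\varphi=\one_{(0,1]}$.

Fix $N$ and $i$, and put
\begin{align*}
\Omega&:=\{(X,u)\mid X\in W^N,\ |u|\le R,\ p_i+u\in W\},\\
h_{\kappa,s}(X,u)&:=(D_{X\cup\{p_i+u\}}-D_X)(\kappa\one_{\{\pers\le s\}}).
\end{align*}
We must bound $|\int_\Omega(h_{\kappa,as}-h_{\kappa,s})|$ by $C^N(a-1)R^{d+1}$.
Dilating all points about $p_i$ by the factor $a$, and replacing $u$ by $au$, is a map with Jacobian $a^{dN}$.
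Let $\Omega_a$ be the preimage of $\Omega$ under this map.
By convexity, $\Omega_a\subset\Omega$.
With $\tilde\kappa(x):=a^{dN}\kappa(ax)-\kappa(x)$, we obtain
\[
\int_\Omega(h_{\kappa,as}-h_{\kappa,s})=\int_{\Omega_a}h_{\tilde\kappa,s}-\int_{\Omega\setminus\Omega_a}h_{\kappa,s}.
\]
Since $\norm{\tilde\kappa}_1\le C^N(a-1)$, Lemma \ref{lem:threshold} bounds the first integral as required.

On $\Omega\setminus\Omega_a$, at least one of the following holds:
\[
R/a<|u|\le R;\qquad\dist(p_j,\partial W)\le(a-1)\sqrt d\ \mbox{ for some }j\ne i;\qquad\dist(p_i+u,\partial W)\le(a-1)R.
\]
The first two conditions do not involve $p_i$, and they confine the other variables to volume $C^N(a-1)R^d$.
Integration over $p_i$ supplies a further factor $C^NR$ by Lemma \ref{lem:threshold}.
The third condition defines a set of volume at most $C(a-1)R^{d+1}$, on which $|h_{\kappa,s}|\le C^N$.
\end{proof}

\section{Two sample problem}\label{sec:two}
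Let $k$ be a Gaussian kernel on $\lR^2$ with a fixed bandwidth, or the constant kernel $k\equiv1$.
Fix a bounded set $A\subset\lR^2$ with nonempty interior and two distinct profiles $\varphi,\psi$.
For a Borel function $g:(0,\infty)\to[0,\infty)$, put $V_z:=V^{k,g\circ\pers}(D)(z)$ and
\[
n_R(g):=\inf_{z\in A}\frac{\Var_\varphi V_z+\Var_\psi V_z}{(\lE_\varphi V_z-\lE_\psi V_z)^2}.
\]
The ratio is $\infty$ if a second moment is infinite or the denominator is zero.
It is the sample size at which the difference of the expectations equals the standard error of its estimate.
So $n_R(g)$ is the scale on which normal confidence intervals for the two expectations stop overlapping.
By Chebyshev's inequality, a constant multiple of $n_R(g)$ diagrams suffices to decide between the two given processes with any prescribed error probabilities.

\subsection{Variance of the PWK vector}
Let $s_*\in(0,\sqrt d)$ be the supremum of the persistences of bars of finite subsets of $W$.

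\begin{lemma}\label{lem:variance}
Let $0<s_1<s_*$.
There is $c>0$ such that, for all small $R$, all profiles $\varphi$, all $g\ge0$ and all $z\in A$,
\[
\Var_\varphi V_z\ge c\int_0^{s_1}g(s)^2s^{-1/2}ds.
\]
\end{lemma}

\begin{proof}
We may assume that $\lE_\varphi V_z^2<\infty$.
The diagram is empty with probability at least $e^{-\lambda}$, so Cauchy--Schwarz gives $\Var_\varphi V_z\ge e^{-\lambda}\lE_\varphi V_z^2$.
Let $\ell(Z)$ be the largest persistence in $D_Z$.
Since $g\ge0$ and $k(z,x)\ge c$ on the relevant bounded set, $V_z^2\ge c\,g(\ell(Y))^2$ whenever $D_Y$ is nonempty.
We use two families of configurations.
In both, the points are separated by a fixed positive distance, so $Y=X$ for small $R$.

First take $N=q+2$ and a small neighborhood of an affinely independent configuration on a wall $\Gamma_{S,j}$ with $|S|=q+1$.
Where $\chi_{S,j}>0$, the set $X$ is reduced and its only bar is $(r_S,r_X)$.
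Here
\[
r_X^2=r_S^2+\xi^2,\qquad\xi:=\frac{|p_j-c_S|^2-r_S^2}{2\dist(p_j,\aff S)},\qquad\sqrt{\ell(X)}=\xi\Bigl(r_S+\sqrt{r_S^2+\xi^2}\Bigr)^{-1/2}.
\]
The last expression is smooth across the wall, vanishes on it, and has nonzero gradient there.
Using it as a coordinate gives $\lE_\varphi V_z^2\ge c\int_0^\delta g(s)^2s^{-1/2}ds$ for some $\delta\in(0,s_1)$.

Next, by stability, there are $N$ and a nonempty open set $O\subset W^N$ of uniformly separated configurations on which $\ell>s_1$.
For each $a\in[\delta/s_*,1]$, the configurations in $aO$ give $\lE_\varphi V_z^2\ge c\int_Og(a\ell(X))^2dX$.
Averaging over $a$ gives $\lE_\varphi V_z^2\ge c\int_\delta^{s_1}g(s)^2ds$.
The two bounds together prove the lemma.
\end{proof}

\subsection{Optimal weight}
For $0<s_0<s_*$, let $\cG(s_0)$ be the class of Borel functions $g:(0,\infty)\to[0,\infty)$ that are nonincreasing on $[s_0,\infty)$.

\begin{theorem}\label{thm:optimal}
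For any two distinct profiles and any fixed $0<s_0<s_*$,
\[
\inf_{g\in\cG(s_0)}n_R(g)\asymp R^{-(2d+1)}\qquad(R\to0).
\]
This order is attained by $g=\one_{(0,bR^2]}$ for some constant $b>0$.
If one of the two processes is Poisson, every $b>0$ attains it.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:density} with $\kappa=k(z,\cdot)$ to both profiles.
By Cauchy--Schwarz, uniformly in $z\in A$,
\[
(\lE_\varphi V_z-\lE_\psi V_z)^2\le CR^{2d}\int_0^\infty\frac{\min\{s,R^2\}}{s^{3/2}}ds\int_0^{s_*}\frac{g(s)^2}{\sqrt s}ds=4CR^{2d+1}\int_0^{s_*}\frac{g(s)^2}{\sqrt s}ds.
\]
Fix $s_1\in(s_0,s_*)$.
For $g\in\cG(s_0)$, the part of the last integral over $[s_1,s_*]$ is at most a constant times the part over $[s_0,s_1]$.
Lemma \ref{lem:variance} now gives $n_R(g)\ge cR^{-(2d+1)}$.

For the upper bound, fix $z\in A$.
By Corollary \ref{cor:inject}, there is $b>0$ with $L_\varphi(b)\ne L_\psi(b)$.
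If $\psi=0$, this holds for every $b$, because $\nu_\kappa\ne0$ and $\varphi$ is positive near zero.
For $g=\one_{(0,bR^2]}$, the two expectations differ by at least $cR^{d+1}$.
By Lemma \ref{lem:short}, both variances are at most $\lE[2^NM_{bR^2}]\le CR$.
\end{proof}

\subsection{Fixed weights}
\begin{theorem}\label{thm:fixed}
Let $g\ge0$ be independent of $R$, and let $R\to0$.
\begin{description}
\item[(1)] Let $g\in C^2([0,\infty))$, with $g(0)=0$ and $g\not\equiv0$ on $(0,s_*)$.
If $k\equiv1$ or $m_d(\varphi)=m_d(\psi)$, then $n_R(g)\ge cR^{-(2d+4)}$.
Otherwise $n_R(g)\asymp R^{-(2d+2)}$.
\item[(2)] Let $g\equiv1$.
Then $n_R(g)\ge cR^{-(2d+2)}$, and this is the exact order if $m_d(\varphi)\ne m_d(\psi)$.
\item[(3)] Let $g(s)=s^{-\gamma}$ with $0<\gamma<1/4$.
If $m_{d-2\gamma}(\varphi)\ne m_{d-2\gamma}(\psi)$, then $n_R(g)\asymp R^{-(2d+2-4\gamma)}$.
\end{description}
\end{theorem}

\begin{proof}
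The variances are bounded below by Lemma \ref{lem:variance}.
They are clearly bounded above in (1) and (2).
In (3), Cauchy--Schwarz gives $V_z^2\le2^N\int_0^\infty2\gamma s^{-2\gamma-1}M_s\,ds$.
This has finite expectation by Lemma \ref{lem:short} and $M_s\le4^N$.
So it remains to estimate $\Delta(z):=\lE_\varphi V_z-\lE_\psi V_z$.

(1) Translation along the diagonal preserves persistence, and $k$ is translation invariant.
With $U(z):=\lE_0V_z$, Theorem \ref{thm:shift} therefore gives, uniformly on $A$,
\[
\Delta(z)=-c_0(m_d(\varphi)-m_d(\psi))R^{d+1}\partial U(z)+O(R^{d+2}).
\]
The leading term vanishes if $k\equiv1$ or the moments agree.
For Gaussian $k$, the function $U$ is analytic, positive, and tends to zero at infinity.
So $\partial U$ cannot vanish identically on $A$.

(2) Lemma \ref{lem:threshold} with $I=(0,\infty)$ gives $|\Delta(z)|\le CR^{d+1}$.
By \eqref{eq:unweighted},
\[
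R^{-(d+1)}\Delta(z)\to-c_0(m_d(\varphi)-m_d(\psi))\Bigl[\partial U(z)+\int k(z,(r,r))\,d\nu(r,\ell)\Bigr].
\]
The bracket is positive for $k\equiv1$.
For Gaussian $k$, it is analytic and has positive integral over $\lR^2$, so it is nonzero somewhere in $A$.

(3) With $\kappa=k(z,\cdot)$, Fubini's theorem gives
\[
\lE_0V_z-\lE_\varphi V_z=\gamma R^{-2\gamma}\int_0^\infty b^{-\gamma-1}(\mu_0-\mu_\varphi)((0,bR^2])\,db.
\]
By Lemmas \ref{lem:threshold} and \ref{lem:short}, $|(\mu_0-\mu_\varphi)((0,bR^2])|\le CR^{d+1}\min\{\sqrt b,1\}$.
Dominated convergence and Corollary \ref{cor:inject} yield
\[
\frac{\lE_0V_z-\lE_\varphi V_z}{R^{d+1-2\gamma}}\to\gamma\int_0^\infty b^{-\gamma-1}L_\varphi(b)\,db=c_0\,m_{d-2\gamma}(\varphi)\int\ell^{-\gamma}d\nu_\kappa(\ell).
\]
The last integral is positive, and it is finite by the domination just used.
Subtracting the same formula for $\psi$ finishes the proof.
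\end{proof}

For the pair in Example \ref{ex:pair}, the moments $m_{d-2\gamma}$ differ whenever $0<\gamma<1/4$.
This completes Table \ref{table}.

\begin{example}
For $q=1$, Theorem \ref{thm:optimal} does not extend to weights that also resolve birth times at scale $R$.
Consider the number of bars born before $R/2$.
It is zero for Mat\'ern's hard-core process.
For the Poisson process, small acute triangles give it an expectation of at least $cR^{2d}$, and its second moment is at most $CR^{2d}$ by \eqref{eq:close}.
So order $R^{-2d}$ diagrams suffice for this statistic.
\end{example}

\section{Conclusion}
A weak Mat\'ern type II thinning has two leading effects on the expected diagram in dimensions $1\le q\le d-1$.
It translates the diagram along the diagonal, and it removes bars of persistence about $R^2$.
A smooth weight vanishing on the diagonal retains only the first effect.
In the planar problem of \cite{Ku18}, the unweighted kernel needs order $R^{-6}$ diagrams.
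A weight concentrated on the shortest bars lowers this to $R^{-5}$, and no weight in $\cG(s_0)$ has a better order.
For the planar pair in Example \ref{ex:pair}, the linear and arctangent weights need at least order $R^{-8}$.

Our constants depend on $\lambda$, so the results do not cover a single diagram in a growing window.
We have not shown that the lower bound $R^{-(2d+4)}$ is attained, nor that the monotonicity condition beyond $s_0$ can be removed.

\end{document}
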